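# Generalized Contextual Bandits With Latent Features: A Second-Moment Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu, Xie, and Lui introduced a contextual bandit with latent features and a time-varying nonlinear reward map. Their main theorem bounds the Bayesian regret of the posterior sampling algorithm GCL-PS. We give a short, self-contained proof of this theorem, with its stated constants and for every horizon. The proof gives the $n$th observation of each action the weight $\sqrt{n+1}-\sqrt n$. The rest is a variance computation, the Cauchy–Schwarz inequality, and a harmonic sum. No concentration inequality, confidence set, matrix, or entropy is used. The resulting bound is smaller than the original one, does not involve the features, and requires only that the noise have finite variance.**

***Index Terms*—Bayesian regret, contextual bandit, latent features, posterior sampling, predictable weights.**

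## I. Introduction

A hotel site or news application learns what a user likes by making recommendations and watching the response. The response depends on features that the application cannot see, and it is reported on a bounded scale whose use may drift over time. Xu, Xie, and Lui [1] model it as a noisy linear evaluation passed through an increasing map $g_t$. Their main theorem [1, Th. 1] bounds the Bayesian regret of posterior sampling by a quantity of order $(d+K)\sqrt T\log T$, for $d$ observed features, $K$ actions, and $T$ rounds. Two examples show what a proof has to handle.

*Example 1:* A hotel has mean evaluation $1$, the noise is $\mathcal N(0,\sigma^2)$, and $g_t(v)=1/(1+e^{-v})$. The expected reward is about $0.73$ for small $\sigma$ and tends to $0.5$ as $\sigma$ grows.

Since $\sigma$ is unknown, learning the linear part of the model does not determine the expected reward. It is more direct to pass the past evaluations of an action through the current map $g_t$ and average them. However, the number of terms in this average is random.

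*Example 2:* A recommender stops showing a hotel after a run of poor ratings. The number $N$ of ratings then depends on the ratings themselves, so the formula "variance divided by $N$" for the error of their average does not apply.

The usual remedy is a tail inequality that holds for all sample sizes at once. *Can a plain variance computation be made to work instead?* It can, if the average is suitably weighted. This note makes the following contributions.

1) We prove a regret bound for GCL-PS in three elementary steps that invoke no earlier bandit result (Theorem 1). It implies [1, Th. 1] by comparing terms (Corollary 1).
2) The same proof removes the assumptions of sub-Gaussian noise and bounded features. It also removes the dependence on $d$ and on the size of the preference vectors.
3) As a supplement, we show that sub-Gaussian noise reduces the dependence on $K$ to $\sqrt K$, up to logarithms (Theorem 2).

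Section II reviews earlier proofs, Section III fixes the model, and Section IV states the results. Section V concludes, and the Appendix contains the complete proofs.

## II. Related Work

### A. Contextual Bandit Models

The model of [1] combines generalized linear rewards [2] with hidden features [3]. The original proof of [1, Th. 1] is in a supplementary file that we have not seen, so our comparison is with the published methods below. The bound has the form that arises from self-normalized confidence ellipsoids and the elliptical potential lemma [4] in dimension $d+K$.

### B. Analyses of Posterior Sampling

There are two main lines of analysis. The first, due to Russo and Van Roy [5], converts confidence bounds into Bayesian regret bounds. Its version for finitely many actions (see also [6, Ch. 36] and [7, Sec. 3.3]) is the simplest earlier route that we know. It uses a tail inequality, a union bound over actions and sample sizes, a tuned confidence level, and a separate estimate for when a confidence bound fails. To obtain the noise dependence of [1, Th. 1], it also needs a sub-Gaussian bound for Lipschitz images of the noise. Our proof of Theorem 1 has none of these steps. For fixed reward distributions in $[0,1]$, Bubeck and Liu [8] refined this route to obtain the rate $\sqrt{KT}$.

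The second line avoids confidence sets. The information-theoretic analysis [9] tracks a fixed optimal action, whereas here the optimal action changes with the round. Kalkanlı and Özgür [10] and Hamidi and Bayati [11] track posterior covariances in linear bandits. The latter already allow changing action sets and finite-variance noise. They use a variance reduction lemma, a log-determinant potential inequality, and a trace inequality, and they need the mean reward to be linear in the parameter. Zhu, Duchi, and Van Roy [12] recently sharpened the dependence on the prior in the linear-Gaussian case with a new elliptical potential lemma. Saha and Kveton [13] treat Gaussian rewards with unknown variances.

We borrow two ideas from this literature. The exchange of the true parameter for the sampled one is from [5]. The use of a random normalized deviation, controlled by its second moment, in place of a fixed confidence width appears in Takeno *et al.* [14] for Gaussian processes.

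### C. Estimation From Adaptively Collected Data

Shin, Ramdas, and Rinaldo [15] study the difficulty in Example 2 for ordinary sample means. Predictable weights are a known remedy in statistical inference [16]. Closest to our construction, Ying, Khamaru, and Zhang [17] weight the $n$th observation of an arm by $n^{-1/2}$, up to logarithms, so that the rescaled error is a martingale. Our estimator is a telescoping variant of theirs. What we add is its use inside the analysis of posterior sampling, where it replaces the concentration argument altogether.

## III. Sequential Decision Model

### A. Actions and Rewards

We use the model of [1]. There is a finite action set $\mathcal A$ with $K=|\mathcal A|$. In round $t=1,\dots,T$, the decision maker chooses $A_t$ from a given nonempty set $\mathcal A_t\subseteq\mathcal A$. Action $a$ has an observed feature $\boldsymbol x_a\in\mathbb R^d$, a latent feature $\boldsymbol y_a\in\mathbb R^\ell$, and evaluation
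$$
V_t(a)=\mu_a+\epsilon_{t,a},\qquad \mu_a=\boldsymbol x_a^{\mathrm T}\boldsymbol\theta+\boldsymbol y_a^{\mathrm T}\boldsymbol\vartheta .
$$
The unknown parameter $\Psi=[(\boldsymbol y_a)_a,\boldsymbol\theta,\boldsymbol\vartheta,\boldsymbol\sigma]$, where $\boldsymbol\sigma=(\sigma_a)_a$, is drawn from a prior. Given $\Psi$, the noise variables are independent, and $\epsilon_{t,a}$ has density $f(\cdot,\sigma_a)$, mean zero, and standard deviation $\sigma_a$.

The observed reward is $R_t(A_t)=g_t(V_t(A_t))$, where $g_t:\mathbb R\to\mathcal R\subseteq\mathbb R$ is known and increasing. As in [1], where GCL-PS is defined through the inverses $g_t^{-1}$ [1, eq. (4) and Algorithm 1], each $g_t$ is invertible on its range. The expected reward is
$$
\bar R_t(a;\Psi)=\int g_t(\mu_a+\epsilon)\,f(\epsilon,\sigma_a)\,d\epsilon .
$$

### B. Performance Metric

Let $\mathcal H_t$ be the history of actions and rewards in rounds $1,\dots,t$. The Bayesian regret is
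$$
R_T^{\mathrm{Bay}}=\sum_{t=1}^T\rho_t,\qquad 
\rho_t=\mathbb E\Big[\max_{a\in\mathcal A_t}\bar R_t(a;\Psi)-\bar R_t(A_t;\Psi)\Big].
$$
Expectations are over the prior, the noise, and the algorithm. We write $\Delta=\sup\mathcal R-\inf\mathcal R$ and assume $\Delta<\infty$, since otherwise every bound below, including that of [1], is infinite. Logarithms are natural.

## IV. Algorithm and Regret Analysis

### A. GCL-PS Algorithm

In round $t$, GCL-PS [1] does the following.

1) Draw $\Psi_t$ from the posterior distribution of $\Psi$ given $\mathcal H_{t-1}$.
2) Play $A_t\in\arg\max_{a\in\mathcal A_t}\bar R_t(a;\Psi_t)$ and record the reward.

We need no formula for the posterior. We use only that, by construction,
$$
(\mathcal H_{t-1},\Psi_t)\ \text{ and }\ (\mathcal H_{t-1},\Psi)\ \text{ have the same distribution.}\tag{1}
$$

### B. Regret Analysis

**Theorem 1:** Let each $g_t$ be $\zeta_t$-Lipschitz, and put $\zeta=\max_{t\le T}\zeta_t$. For every $T\ge1$ and every prior with $\mathbb E\|\boldsymbol\sigma\|^2=\sum_a\mathbb E\sigma_a^2<\infty$, GCL-PS satisfies
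$$
R_T^{\mathrm{Bay}}\le B\sqrt{2TK\log(1+T/K)},\qquad 
B=\Delta+\zeta\sqrt{2\,\mathbb E\|\boldsymbol\sigma\|^2\log T}.\tag{2}
$$

The prior enters (2) only through the mean noise variances. For example, Theorem 1 covers the Gaussian noise with $\sigma_a^2\sim\text{Inv-Gamma}(\alpha,\beta)$ of [1, Instance 1] whenever $\alpha>1$, although that instance has no finite sub-Gaussian constant. The main theorem of [1] follows at once.

**Corollary 1 ([1, Th. 1]):** Let each $g_t$ be $\zeta_t$-Lipschitz, let $\|\boldsymbol x_a\|\le L$ for all $a$, and let $\mathbb E e^{\lambda\epsilon_{t,a}}\le e^{\lambda^2\xi_{t,a}^2/2}$ for all $\lambda\in\mathbb R$. Put $\xi=\max_{a\in\mathcal A,\,t\le T}\xi_{t,a}$. Then GCL-PS satisfies
$$
\begin{aligned}
R_T^{\mathrm{Bay}}\le{}&\sqrt{2T(d+K)\log\Big(1+\frac{T(L+1)}{d+K}\Big)}\\
&\times\bigg[2\zeta\xi\sqrt{(d+K)\log\big(T+T^2(L+1)\big)}
+\mathbb E\sqrt{\|\boldsymbol\theta\|^2+\sum_{a\in\mathcal A}(\boldsymbol y_a^{\mathrm T}\boldsymbol\vartheta)^2}+\Delta\bigg].
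\end{aligned}\tag{3}
$$

Corollary 1 holds whether the sub-Gaussian condition is read conditionally on $\Psi$ or after averaging over the prior. Under the conditional reading, one more estimate improves the dependence on $K$.

**Theorem 2:** Let each $g_t$ be $\zeta$-Lipschitz, and let $\mathbb E[e^{\lambda\epsilon_{t,a}}\mid\Psi]\le e^{\lambda^2\xi^2/2}$ for all $\lambda$, $t$, and $a$. Then (2) also holds with
$$
B=\Delta+4\zeta\xi\sqrt{\log T\,\log(2K)}.
$$

Up to logarithms, this is the usual $K$-armed rate $\sqrt{KT}$, which is also the order of the lower bound in [1, Th. 2]. Theorem 2 is not needed for Theorem 1 or Corollary 1.

## V. Conclusion

The regret bound for GCL-PS follows from a second-moment estimate for one weighted average. Telescoping weights turn its normalized error into a bounded term plus a sum of orthogonal terms, however adaptively the actions are chosen. Posterior sampling transfers the estimate from the true parameter to the sampled one. The average appears only in the analysis, so the algorithm is unchanged.

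## Appendix

### A. Proof of Theorem 1

Let $N_t(a)=1+|\{s<t:A_s=a\}|$ and $n_t=N_t(A_t)$, so that round $t$ is the $n_t$th play of $A_t$. Summing $\frac1n\le\frac2{n+1}\le2\log\frac{n+1}n$ gives
$$
\sum_{n=1}^m\frac1n\le2\log(1+m).\tag{4}
$$

*1) A weighted average:* Fix $t\le T$, and let $c$ be the midpoint of $[\inf\mathcal R,\sup\mathcal R]$. For $s<t$, put
$$
X_s=g_t(V_s(A_s)),\qquad w_s=\sqrt{n_s+1}-\sqrt{n_s}.
$$
For each action $a$ and each parameter value $\psi$, define
$$
\hat R(a)=\frac{c+\sum_{s<t:\,A_s=a}w_sX_s}{\sqrt{N_t(a)}},\qquad
Z(\psi)=\max_{a\in\mathcal A}\sqrt{N_t(a)}\,\big|\hat R(a)-\bar R_t(a;\psi)\big|.
$$
Since $V_s(A_s)=g_s^{-1}(R_s(A_s))$, the function $Z$ is determined by $\mathcal H_{t-1}$. The weights of action $a$ telescope to $\sqrt{N_t(a)}-1$, so
$$
\sqrt{N_t(a)}\big(\hat R(a)-\bar R_t(a;\Psi)\big)=c-\bar R_t(a;\Psi)+M_a,\tag{5}
$$
where
$$
M_a=\sum_{s<t}\mathbb 1\{A_s=a\}\,w_s\big(X_s-\bar R_t(a;\Psi)\big).
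$$

Conditioning on $(\Psi,\mathcal H_{s-1},A_s)$ fixes $w_s$ and all earlier summands of $M_a$. On $\{A_s=a\}$, the conditional mean of $X_s$ is $\bar R_t(a;\Psi)$. Its conditional variance is at most $\zeta^2\sigma_a^2$, because $|X_s-g_t(\mu_a)|\le\zeta|\epsilon_{s,a}|$. The summands are therefore orthogonal. Using $w_s^2\le1/(4n_s)$ and (4), we get
$$
\mathbb EM_a^2\le\zeta^2\,\mathbb E\Big[\sigma_a^2\sum_{s<t:\,A_s=a}\frac1{4n_s}\Big]\le\tfrac12\zeta^2\,\mathbb E[\sigma_a^2]\log T .
$$
By (5), $Z(\Psi)\le\Delta/2+(\sum_aM_a^2)^{1/2}$. The triangle inequality in $L^2$ now gives
$$
\sqrt{\mathbb E[Z(\Psi)^2]}\le B/2.\tag{6}
$$

*2) One round:* By (1), the bound (6) also holds for $Z(\Psi_t)$. By (1) and the choice of $A_t$, we have $\mathbb E\max_{a\in\mathcal A_t}\bar R_t(a;\Psi)=\mathbb E\bar R_t(A_t;\Psi_t)$. Adding and subtracting $\hat R(A_t)$, and then applying Cauchy–Schwarz, gives
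$$
\rho_t=\mathbb E\big[\bar R_t(A_t;\Psi_t)-\bar R_t(A_t;\Psi)\big]
\le\mathbb E\,\frac{Z(\Psi_t)+Z(\Psi)}{\sqrt{n_t}}
\le B\sqrt{\mathbb E[1/n_t]}.
$$

*3) All rounds:* Let $m_a$ be the total number of plays of $a$, so that $\sum_am_a=T$. By (4) and the concavity of the logarithm,
$$
\sum_{t=1}^T\frac1{n_t}\le2\sum_{a\in\mathcal A}\log(1+m_a)\le2K\log(1+T/K).
$$
Cauchy–Schwarz over $t$ yields
$$
R_T^{\mathrm{Bay}}\le B\Big(T\,\mathbb E\sum_{t=1}^T\frac1{n_t}\Big)^{1/2}\le B\sqrt{2TK\log(1+T/K)}.\qquad\blacksquare
$$

### B. Proof of Corollary 1

We have $1+\frac12\lambda^2\mathbb E\epsilon_{t,a}^2\le\mathbb E\cosh(\lambda\epsilon_{t,a})\le e^{\lambda^2\xi^2/2}$. Letting $\lambda\to0$ gives $\mathbb E\sigma_a^2=\mathbb E\epsilon_{t,a}^2\le\xi^2$. Hence $B\le\Delta+\zeta\xi\sqrt{2K\log T}$, which is at most the bracket in (3). Since $k\log(1+T/k)$ increases with $k$ and $L\ge0$, the factor $\sqrt{2TK\log(1+T/K)}$ is at most the first factor in (3). $\blacksquare$

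### C. Proof of Theorem 2

It suffices to prove (6) with the new $B$, because Steps 2 and 3 are unchanged. Put $v=\zeta^2\xi^2\log T$. If $v=0$, then every $M_a$ vanishes and (6) follows from (5). So assume $v>0$.

Condition on $\Psi$, let $h(\epsilon)=g_t(\mu_a+\epsilon)$, and let $\epsilon,\epsilon'$ be independent with density $f(\cdot,\sigma_a)$. Jensen's inequality, symmetry, and the Lipschitz property give
$$
\mathbb Ee^{\lambda(h(\epsilon)-\mathbb Eh(\epsilon))}
\le\mathbb E\cosh\big(\lambda(h(\epsilon)-h(\epsilon'))\big)
\le\mathbb E\cosh\big(\lambda\zeta(\epsilon-\epsilon')\big)
\le e^{\lambda^2\zeta^2\xi^2}.
$$
Applying this to the summands of $M_a$, with the conditioning of Step 1, shows that
$$
\mathbb E\exp\Big(\lambda M_a-\lambda^2\zeta^2\xi^2\sum_{s<t:\,A_s=a}w_s^2\Big)\le1.
$$
The sum of squared weights is always at most $\frac12\log T$, so $\mathbb Ee^{\lambda M_a}\le e^{\lambda^2v/2}$. Averaging over $\lambda\sim\mathcal N(0,1/(2v))$ gives $\mathbb Ee^{M_a^2/(4v)}\le\sqrt2$. By Jensen's inequality,
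$$
\mathbb E\max_aM_a^2\le4v\log\sum_a\mathbb Ee^{M_a^2/(4v)}\le4v\log(2K).
$$
Finally, (5) gives $Z(\Psi)\le\Delta/2+\max_a|M_a|$, and (6) follows. $\blacksquare$
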